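# On the Separation Power of Higher-Order Sheaf Diffusion: One Sheaf for Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hume and Liò state that linear sheaf diffusion can asymptotically solve any rank-$k$ classification task on a poset. Their argument treats order zero and positive order separately, passes from two classes to many by direct sums, and relies on a lemma about gradient spaces that is false as stated. We give a short, elementary proof in which one construction serves every rank and any number of classes. When the labeled elements are connected through an adjacent rank, their stalks have dimension one for two classes and two otherwise, which is optimal. We also delimit the statement. Beyond cell complexes there are several Laplacians to choose from, and under one reading the theorem admits a three-element counterexample.

## 1 Introduction

Heat diffusion keeps only the harmonic part of a signal, and a sheaf decides what is harmonic. How much work does it take to design a sheaf that keeps exactly the class labels?

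On graphs the answer is known. Bodnar et al. [1] separate two classes by changing the signs of restriction maps, and more classes by direct sums or orthogonal maps. López Amado et al. [2] accommodate any number of classes by giving each a complex phase. Both are instances of *switching* in signed and gain graphs [3, 4]. Hume and Liò [5, Theorem 6.7] state the extension to elements of any rank in a poset. For $k=0$ they generalize the sign construction. For $k\ge1$ they work on a simplicial complex, put zero stalks above rank $k$, and seek a sheaf whose gradient space is the orthogonal complement of the label vector. We know of no other proof in positive order.

We borrow the phases from [2] and the orthogonal complement from [5]. The new step is to take that complement *locally* and use it as a stalk. The contributions are as follows.

- **A single short proof.** Theorem 4.1 covers all ranks and all numbers of classes. It needs no auxiliary lemma, induction on paths, direct sum over classes, or cohomology.
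- **A repair.** The positive-order argument of [5] has a gap (Section 2). The stalk width it would produce is in general unattainable (Proposition 4.2).
- **The scope of the statement.** On posets that are not cell complexes, the answer depends on the Laplacian. Table 1 records the cases. Its last row is a reading of [5, Theorem 6.7] that we do not prove, because it is false.

| Poset | Rank of task | Diffusion | Always solvable? |
|---|---|---|---|
| Cell complex | any $k$ | order $k$, cellular | ✓ Theorem 4.1 |
| Arbitrary | any $k$ | order $k$, rankwise | ✓ Theorem 4.1 |
| Arbitrary | any $k$ | order $0$, Roos | ✓ Proposition 5.1 |
| A $(k-1)$-cycle below each rank-$k$ element | $k\ge1$ | order $k$, Roos | ✓ Proposition 5.3 |
| Has a least element | $k\ge1$ | order $k$, any complex computing sheaf cohomology | ✗ Proposition 5.2 |

*Table 1: Separation power by domain and Laplacian.*

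Section 2 shows the idea on a small example, and Section 3 fixes definitions. The whole proof of the main theorem is Section 4.1. Sections 4.2 and 5 treat optimality and the other Laplacians.

**Notation and Convention.** As in [5], posets are finite and graded: minimal elements have rank $0$, and each covering relation raises rank by one. We write $S_k$ for the set of rank-$k$ elements of $S$. Cell complexes are regular and are identified with their face posets. We regard $\mathbb C^m$ as the Euclidean space $\mathbb R^{2m}$, so multiplication by a unit complex number is an orthogonal map.

## 2 Motivation: A Path with Three Edges

Label the three edges of a path by $\boldsymbol s=(1,-1,1)$. Diffusion of edge signals converges to a multiple of $\boldsymbol s$ if the gradient space $\operatorname{im}d^0\subset\mathbb R^3$ equals $\boldsymbol s^\perp$.

To arrange this, [5, Lemma 6.1] asserts that every subspace $W$ of $k$-cochains is the gradient space of some sheaf. Its proof begins by splitting $W$ into pieces, each supported on a single $k$-simplex. But $\boldsymbol s^\perp$ contains no nonzero vector supported on a single edge. The assertion itself also fails. Any gradient space is spanned by vectors each supported on the edges at one vertex, so the line through $(1,0,1)$ is never a gradient space.

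The particular space $\boldsymbol s^\perp$ is nevertheless attainable. It is spanned by $(1,1,0)$ and $(0,1,1)$, which are supported at the two interior vertices. Take the lines through these vectors to *be* the stalks at those vertices, with signed coordinate projections as restriction maps. Put zero stalks at the endpoints. Then $d^0$ includes each line into $\mathbb R^3$, and its image is $\boldsymbol s^\perp$. The general proof does the same thing around every element of a neighboring rank.

## 3 Diffusion on Graded Posets

A **sheaf** $F$ on $S$ assigns a finite-dimensional Euclidean space $F(s)$, the **stalk**, to each $s\in S$. It assigns a linear map $F(s\le t):F(s)\to F(t)$ to each relation, compatibly with identities and composition. Direct sums of stalks are taken to be orthogonal.

Fix a sign $[t:s]=\pm1$ for each covering relation $s<t$. The **rankwise complex** of $F$ is

$$
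C^j=\bigoplus_{s\in S_j}F(s),\qquad (d^jx)_t=\sum_{s\in S_j,\ s<t}[t:s]\,F(s\le t)\,x_s .
$$

On a cell complex with its incidence numbers, this is the cellular cochain complex, the one used in the positive-order argument of [5]. On any other poset it is still a cochain complex when the nonzero stalks occupy only two adjacent ranks, as they will in Theorem 4.1. There it need not compute sheaf cohomology, a point taken up in Section 5.

The **Laplacian** is $\Delta^k=(d^k)^*d^k+d^{k-1}(d^{k-1})^*$, and **order-$k$ diffusion** is the flow $\dot x=-\Delta^kx$. Since $\Delta^k$ is symmetric and positive semidefinite, the spectral theorem shows that $x(t)$ converges exponentially to

$$
x(\infty)=\text{the orthogonal projection of }x(0)\text{ onto }\ker\Delta^k .
$$

The iteration $x\mapsto x-2\eta\Delta^kx$ has the same limit for small $\eta>0$.

**Definition 3.1.** A **rank-$k$ task** with $\ell\ge2$ classes is a map $c:S_k\to\{1,\dots,\ell\}$. Suppose all stalks over $S_k$ equal one space $V$, whose real dimension we call the **width**. The diffusion **solves** $c$ if the following holds for almost every $x(0)$: for each class $j$, some affine function $V\to\mathbb R$ is positive at $x_\tau(\infty)$ when $c(\tau)=j$ and negative when $c(\tau)\neq j$.

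As in [1, 5], the sheaf may depend on the task, and the separating functions may depend on $x(0)$.

**Definition 3.2.** The **hubs** for rank $k$ are the elements of rank $k-1$ if $k\ge1$, and those of rank $1$ if $k=0$. For a hub $\sigma$, let $N(\sigma)$ be the set of rank-$k$ elements comparable to $\sigma$. The **blocks** of $S_k$ are the connected components of the graph on $S_k$ that joins two elements when they lie in a common $N(\sigma)$.

For example, the nodes of a connected graph form one block, and so do its edges.

Given a task $c$, we write

$$
\omega=e^{2\pi i/\ell},\qquad g_\tau=\omega^{c(\tau)},\qquad
\mathbb K=\begin{cases}\mathbb R&\ell=2,\\ \mathbb C&\ell\ge3.\end{cases}
$$

## 4 One Sheaf for Every Order

### 4.1 Sheaf Diffusion Solves Every Task

**Theorem 4.1.** *Let $S$ be a poset, let $k\ge0$, and let $c$ be a rank-$k$ task. Let $m$ be the number of blocks of $S_k$. There is a sheaf with stalk $V=\mathbb K^m$ over every rank-$k$ element whose order-$k$ diffusion solves $c$. Indeed, for almost every $x(0)$ there is a linear map $\varphi:V\to\mathbb K$ with*

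$$
\varphi\big(x_\tau(\infty)\big)=\omega^{c(\tau)}\qquad\text{for all }\tau\in S_k .
$$

*Proof.* *Step 1. (The sheaf)* Put $F(\tau)=V$ for $\tau\in S_k$, so that $C^k=V^{S_k}$. Over a hub $\sigma$, take as stalk the subspace

$$
F(\sigma)=\Big\{y\in C^k:\ y\text{ is supported on }N(\sigma)\ \text{ and }\ \sum_\tau\bar g_\tau y_\tau=0\Big\}.
$$

All other stalks are zero. For $\tau\in N(\sigma)$, let $\pi_{\sigma\tau}:F(\sigma)\to V$ be the map $y\mapsto y_\tau$, and set

$$
F(\sigma\le\tau)=[\tau:\sigma]\,\pi_{\sigma\tau}\quad(k\ge1),\qquad\qquad F(\tau\le\sigma)=[\sigma:\tau]\,\pi_{\sigma\tau}^*\quad(k=0).
$$

The composition law holds automatically, because for $s<t<u$ at least one of $F(s)$ and $F(u)$ is zero.

*Step 2. (Its harmonic space)* Let $J:\bigoplus_\sigma F(\sigma)\to C^k$ be the map that adds up the components. The signs square to one, so $d^{k-1}=J$ and $d^k=0$ when $k\ge1$, while $d^0=J^*$ when $k=0$. Either way $\Delta^k=JJ^*$. Hence $x\in\ker\Delta^k$ exactly when $x$ is orthogonal to every $F(\sigma)$.

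Now $\langle x,y\rangle=\sum_\tau\langle\bar g_\tau x_\tau,\bar g_\tau y_\tau\rangle$, and the tuples orthogonal to all zero-sum tuples are the constant ones. So $x\perp F(\sigma)$ exactly when $\bar g_\tau x_\tau$ is constant on $N(\sigma)$. Number the blocks $1,\dots,m$, and let $b(\tau)$ be the block containing $\tau$. Then

$$
\ker\Delta^k=\big\{\,x:\ x_\tau=g_\tau\,z_{b(\tau)}\ \text{ for some }z_1,\dots,z_m\in\mathbb K^m\big\}.\tag{4.1}
$$

*Step 3. (Reading off the labels)* Write $x(\infty)$ in the form (4.1), and let $Z$ be the square matrix with columns $z_1,\dots,z_m$. Diffusion projects onto the kernel, so $x(0)\mapsto Z$ is a linear surjection onto $\mathbb K^{m\times m}$. Therefore $Z$ is invertible for almost every $x(0)$.

In that case $\varphi=(1,\dots,1)Z^{-1}$ sends every $z_b$ to $1$, and hence sends $x_\tau(\infty)$ to $g_\tau$. Finally, $\operatorname{Re}\big(\omega^{-j}\varphi(x_\tau(\infty))\big)$ equals $1$ on class $j$ and is at most $\cos(2\pi/\ell)<1$ on every other class. Any threshold between these two values separates class $j$ from the rest. ∎

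**Remark.** With one block and two classes $A,B$, the limit is almost surely a nonzero multiple of $\boldsymbol 1_A-\boldsymbol 1_B$. This is exactly the limit sought in [5]. Summing our sheaves for the $\ell$ one-versus-rest tasks then reproduces the width-$\ell$ encoding used there, although width two already suffices.

**Remark.** Step 1 exploits the fact that a coboundary is constrained by its block sparsity pattern, as discussed by Hansen and Ghrist [6, §3.2.2]. The resulting Laplacian is the sum of the orthogonal projections onto the local spaces $F(\sigma)$. Prescribing a kernel by a sum of local projections is familiar from parent Hamiltonians of spin chains [7].

### 4.2 How Wide Must the Stalks Be?

Theorem 4.1 uses width $m$ for two classes and $2m$ otherwise. For $m=1$ this is optimal: among three points of different classes on a line, the middle one cannot be cut off from the other two. The dependence on $m$ is also necessary.

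**Proposition 4.2.** *Let $S$ be a simplicial complex, and suppose each of the $m$ blocks of $S_k$ meets both class $1$ and class $2$. Then every sheaf whose order-$k$ diffusion solves the task has width at least $m$.*

*Proof.* For $k\ge1$, two $k$-faces of a $(k+1)$-simplex share a $(k-1)$-face. Thus, for every $k$ and every sheaf, $\Delta^k$ has no entries between different blocks. Diffusion therefore commutes with multiplying the blocks by signs $\varepsilon\in\{\pm1\}^m$. These sign changes preserve measure, so we may choose $x(0)$ such that all $2^m$ of its sign changes lead to separated limits.

In block $b$, pick $\alpha_b$ of class $1$ and $\beta_b$ of class $2$, and put $v_b=x_{\alpha_b}(\infty)-x_{\beta_b}(\infty)$. For each $\varepsilon$, separation gives a linear functional $f_\varepsilon$ with $f_\varepsilon(\varepsilon_bv_b)>0$ for all $b$. Suppose $\sum_b a_bv_b=0$, and choose $\varepsilon$ with $a_b=\varepsilon_b|a_b|$. Then $\sum_b|a_b|\,f_\varepsilon(\varepsilon_bv_b)=0$, so every $a_b$ vanishes. Hence $v_1,\dots,v_m$ are linearly independent. ∎

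The last step is the standard argument bounding the VC dimension of half-spaces.

Connected complexes can have many blocks. Take $m$ pairs of triangles, each pair glued along an edge, with different pairs meeting only at one common vertex. Give the two triangles of each pair different labels. This two-class task needs width $m$, whereas the argument of [5] would give it width one.

## 5 What About Other Laplacians?

For posets that are not cell complexes, [5] computes sheaf cohomology with the **Roos complex** (see [8]). Its $j$-cochains assign a vector $x_{s_0\cdots s_j}\in F(s_j)$ to each chain $s_0<\dots<s_j$, and

$$
(dx)_{s_0\cdots s_{j+1}}=\sum_{i=0}^{j}(-1)^i\,x_{s_0\cdots\widehat{s_i}\cdots s_{j+1}}+(-1)^{j+1}F(s_j\le s_{j+1})\,x_{s_0\cdots s_j}.
$$

Laplacians and diffusion are defined from $d$ as before.

### 5.1 Order Zero Suffices on Every Poset

A Roos $0$-cochain has one vector at each element of $S$, whatever its rank. Order-zero diffusion can therefore be applied to a task of any rank. Recall that a **discrete vector bundle** is a sheaf whose restriction maps are all invertible.

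**Proposition 5.1.** *Every task, of any rank and on any poset, is solved by order-zero Roos diffusion with a discrete vector bundle. For rank-$0$ tasks, the same bundle works with the cellular Laplacian on a cell complex and with the Laplacian of Duta et al. [9] on a hypergraph.*

*Proof.* Extend $c$ arbitrarily to all of $S$, and let $r$ be the number of connected components of $S$. Put $F(s)=\mathbb K^r$, and let $F(s\le t)$ be multiplication by $g_t\bar g_s$. The Roos energy is

$$
\langle x,\Delta^0x\rangle=\sum_{s<t}\|\bar g_tx_t-\bar g_sx_s\|^2 .
$$

For the other two Laplacians, the energy is a positive combination of the terms

$$
\|F(u\le e)x_u-F(v\le e)x_v\|^2=\|\bar g_ux_u-\bar g_vx_v\|^2,
$$

taken over pairs of nodes $u,v$ below a common (hyper)edge $e$. In each case the kernel has the form (4.1), with the $r$ components in place of the blocks. Step 3 applies unchanged. ∎

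This recovers the order-zero results [5, Theorems 6.2 and 6.3], including the sufficiency of vector bundles, without assuming that $S$ is connected.

### 5.2 Positive Order Needs a Hypothesis

Suppose instead that a rank-$k$ task must be solved in order $k$, by a complex that computes sheaf cohomology. On cell complexes this is Theorem 4.1. On arbitrary posets it is impossible.

**Proposition 5.2.** *Let $S$ have a least element, and let $k\ge1$. For every sheaf $F$, and every finite-dimensional complex computing its cohomology, order-$k$ diffusion sends every initial condition to zero.*

*Proof.* A global section is determined by its value at the least element, and every value occurs. The global sections functor is thus evaluation at that element, which is exact. Its higher derived functors vanish, so $H^k(S;F)=0$. Now apply the finite-dimensional Hodge isomorphism $\ker\Delta^k\cong H^k$ (see [6]). ∎

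On the poset $\{v<a,\ v<b\}$, for instance, no such order-one diffusion distinguishes $a$ from $b$.

A local condition removes this obstruction. Let $k\ge1$, and suppose that for each $\tau\in S_k$ the order complex of $\{s:s<\tau\}$ has a nonzero reduced real $(k-1)$-cycle $\zeta_\tau$. This holds on every cell complex. For $k=1$ it holds on every hypergraph whose hyperedges have at least two nodes.

A Roos $k$-cochain gives $\tau$ one vector $x_{\gamma\tau}$ for each maximal chain $\gamma$ below $\tau$. In Definition 3.1 we therefore take the feature of $\tau$ to be the pooled vector

$$
p_\tau(x)=\sum_\gamma\zeta_\tau(\gamma)\,x_{\gamma\tau}.
$$

**Proposition 5.3.** *Under this hypothesis, order-$k$ Roos diffusion solves every rank-$k$ task with width $n=|S_k|$.*

*Proof.* Put $F(\tau)=\mathbb R^n$ on $S_k$ and zero elsewhere. There are no nonzero $(k+1)$-cochains, so $\Delta^k=dd^*$. Since $\zeta_\tau$ is a cycle and the stalks below $\tau$ vanish, $p_\tau\circ d=0$. Hence diffusion conserves each $p_\tau$.

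The map $x\mapsto(p_\tau(x))_\tau$ is a linear surjection onto $(\mathbb R^n)^n$. So the $n$ features are linearly independent for almost every $x(0)$, and a linear functional can take any prescribed signs on them. ∎

This last solution is much weaker than Theorem 4.1. It merely preserves generic inputs in a very wide stalk. In Theorem 4.1 the width depends only on the number of blocks, and diffusion collapses each class within a block to a single point.

## 6 Conclusion

The separation theorem for sheaf diffusion follows from one local choice: the stalk at a hub is the space of phase-twisted zero-sum signals around it. This choice works in every order and for any number of classes, and the number of blocks governs the width it needs. For positive-order Roos diffusion on general posets, some hypothesis is unavoidable. It remains to characterize the posets on which every task is solvable, and to find the least width that suffices there.
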